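# Sharp Worst-Case Dimension Dependence of the Sparse-Plus-Low-Rank Method for Entropic Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear rate of the Sinkhorn algorithm can be bounded independently of the problem size. Wang & Qiu (2025) asked whether the same holds for their sparse-plus-low-rank (SPLR) quasi-Newton method. We show that it does not, and we find the worst-case order of the asymptotic rate on large $n\times m$ problems with uniform marginals and a bounded ratio of cost to regularization. With exact line search and a fixed density below one, the worst rate over starting points is $1-\Theta(m^{-1/2})$ for almost every cost matrix. With Wolfe steps and the original adaptive density, the rate is at most $1-c/m$. Admissible steps attain this order for the usual Wolfe constants when the cost range and the density cap are small. The cause is the convention of fixing one dual variable. Without it, the asymptotic rate is dimension-free for all marginals, all Wolfe steps, and all patterns that drop an entry. We also show that, on every instance, SPLR with exact line search and a fixed incomplete pattern fails to converge superlinearly when started close enough to the solution along almost any direction.

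## 1. Introduction

Let $a\in\mathbb R^n$ and $b\in\mathbb R^m$ be positive probability vectors with $n,m\ge3$. Given a cost matrix $M$ and $\eta>0$, entropic optimal transport (OT) can be solved by minimizing the dual objective

$$f=\eta\sum_{i,j}T_{ij}-a^T\alpha-b^T\beta,\qquad T_{ij}=\exp\{(\alpha_i+\beta_j-M_{ij})/\eta\}.$$

Adding a constant to $\alpha$ and subtracting it from $\beta$ leaves $f$ unchanged. It is customary to *pin* $\beta_m=0$. Then $f$ is a strictly convex function of the remaining variables $x\in\mathbb R^N$, $N=n+m-1$, with a unique minimizer $x^*$.

The Sinkhorn algorithm has a linear rate bounded in terms of

$$R=(\max M_{ij}-\min M_{ij})/\eta$$

alone. The SPLR method of Wang & Qiu (2025), which adds a rank-two secant correction to a sparsified Hessian, is often much faster in their experiments. They prove a linear rate with instance-dependent constants and report behavior resembling superlinear convergence. They close by asking whether the rate of SPLR is also independent of $(n,m)$.

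There is a good reason to expect so. We show that all but one of the eigenvalues of the preconditioned Hessian lie in an interval determined by $R$. With exact line search, SPLR is a nonlinear conjugate gradient (CG) method, and linear CG pays for an isolated eigenvalue only once. Our main result is that SPLR can pay for it at every iteration. This happens on almost every large instance, from points arbitrarily close to the solution.

**Contribution**

1. For exact line search and fixed density, we prove matching bounds $1-\Theta(m^{-1/2})$ on the worst asymptotic rate, for almost every large problem with uniform marginals and bounded $R$ (Theorem 5.1 and Corollary 5.2).
2. For the original adaptive algorithm with uniform marginals and the usual Wolfe constants, the worst rate over instances with bounded $R$ and over admissible steps is $1-\Theta(1/m)$. The lower bound assumes a small density cap (Theorem 5.3).
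3. Leaving $\beta_m$ free gives a dimension-free asymptotic rate at the cost of one more variable (Theorem 4.1).
4. With exact line search and a fixed incomplete pattern, convergence is only linear along almost every direction of approach to $x^*$, on every instance (Theorem 5.5).

**Notation** We write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$, and $\Delta_k=f(x_k)-f(x^*)$. The *rate* of a run is $r=\limsup_k\Delta_k^{1/k}$, with $r=0$ if the run terminates. We set $\theta=e^{-2R}$ and $\mathcal T=\nabla^3f(x^*)$. The matrices $T$, $H$ and $H_\Omega$ are evaluated at $x^*$ unless an argument is shown. A tilde deletes the last column of a matrix or the last entry of a vector.

## 2. Related Work

**Rates for entropic OT** Dimension-free linear rates for Sinkhorn are due to Franklin & Lorenz (1989) and, in terms of the objective gap, Carlier (2022); see also He (2026). Sparse Newton methods were developed by Tang et al. (2024), Tang & Qiu (2024), and Pan et al. (2026). The last two obtain local quadratic convergence by letting the sparsification error vanish, whereas SPLR caps the density. Qiu (2026) implements SPLR on GPUs.

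**CG without restarts** The connection between memoryless BFGS and CG is classical (Shanno, 1978). Crowder & Wolfe (1972) and Powell (1976) showed that CG on a quadratic may converge only linearly if its first direction is nonstandard. Das Gupta et al. (2023) bound nonlinear CG over classes of functions, and Knyazev & Lashuk (2007) obtain slow convergence by varying the preconditioner. In our exact-line-search results, the objective and the pattern are given and the first direction is the standard one.

**Tools** Pinning a variable is known to harm conditioning in Neumann problems (Bochev & Lehoucq, 2005). The effect of isolated eigenvalues on linear CG is analyzed by Axelsson & Lindskog (1986). Proposition 3.3(a) is an isospectral identity of the kind studied by Moser & Veselov (1991), and we use it only as a tool. Asl & Overton (2021) also study memoryless BFGS through a model that is unbounded below, in their case a nonsmooth one.

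## 3. Understanding the Pinned Variable

### 3.1. Background

The Hessian of $f$ is

$$H(x)=\eta^{-1}\begin{bmatrix}\operatorname{diag}(T(x)\mathbf 1)&\tilde T(x)\\ \tilde T(x)^T&\operatorname{diag}(\tilde T(x)^T\mathbf 1)\end{bmatrix}.$$

A *pattern* is a set $\Omega\subseteq\bar\Omega=[n]\times[m-1]$. The matrix $H_\Omega(x)$ keeps the diagonal of $H(x)$ and those off-diagonal entries indexed by $\Omega$. SPLR sets

$$W_k=(H_{\Omega_k}(x_k)+\tau_kI)^{-1},\qquad \tau_k=\min\{\tau_{\max},\|g_k\|\},\qquad \tau_{\max}\ge0,$$

and moves to $x_{k+1}=x_k+h_kd_k$. The first direction is $d_0=-W_0g_0$. Afterwards $d_k=-B_k^{-1}g_k$, where

$$B_k^{-1}=U^TW_kU+\frac{ss^T}{s^Ty},\qquad U=I-\frac{ys^T}{s^Ty},\qquad (s,y)=(s_{k-1},y_{k-1}).\tag{1}$$

The pattern $\Omega_k$ is the union of the set $\Omega^*$, consisting of the first row and column, with the positions of the $\lfloor\rho_kn(m-1)\rfloor$ largest entries of $\tilde T(x_k)$. The original algorithm adapts the density $\rho_k$ subject to a cap $\rho_{\max}$. *Fixed density* means $\rho_k\equiv\rho$, and *fixed pattern* means $\Omega_k\equiv\Omega$.

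The step either minimizes $f$ exactly along $d_k$ or satisfies the Wolfe conditions

$$f(x_{k+1})\le f(x_k)+c_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge c_2g_k^Ts_k,$$

with $0<c_1<1/2$ and $c_1<c_2<1$. The strong Wolfe conditions also require $|g_{k+1}^Ts_k|\le c_2|g_k^Ts_k|$. We put $c_W=\min\{1-c_2^2,\,4c_1(1-c_1)\}$ for Wolfe steps and $c_W=1$ for exact line search.

The original algorithm skips the correction when $s^Ty\le10^{-6}\|y\|^2$. We assume $\eta\ge10^{-5}$. Since $\|H\|\le2/\eta$, this safeguard is then inactive near $x^*$.

### 3.2. Eigenvalues of the preconditioned Hessian

For a pattern $\Omega$, define the dropped mass $\delta$ and the ratio $\nu$ by

$$\delta=\sum_{(i,j)\in\bar\Omega\setminus\Omega}T_{ij},\qquad \nu=\frac{b_m}{b_m+2\delta}\ \ge\ \frac{b_m}2 .$$

**Theorem 3.1.** *For every instance and pattern, the eigenvalues $\lambda_1\le\dots\le\lambda_N$ of $H_\Omega^{-1}H$ satisfy*

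$$\theta\nu/4\le\lambda_1\le\nu,\qquad \theta/2\le\lambda_2\le\lambda_N\le2 .$$

Thus exactly one eigenvalue is small when the pinned column is much lighter than the dropped mass. We also need two nondegeneracy facts.

**Proposition 3.2.** *Let $\Omega\ne\bar\Omega$.*

*(a) For fixed $a,b,\eta$, the eigenvalue $\lambda_N$ is simple for almost every $M$.*

*(b) If $\nu\le\theta^2/48$, then an eigenvector $e_1$ for $\lambda_1$ satisfies $\mathcal T[e_1,e_1,e_1]\ne0$.*

### 3.3. The effect of the rank-two term

Fix a pattern. Choose *normalized coordinates* in which $x^*=0$ and $H_\Omega=I$, and let $A$ be the Hessian at $x^*$ in these coordinates. Its eigenvalues are the $\lambda_i$.

A *state* is a pair $(g,p)$ of nonzero orthogonal vectors, representing the gradient and the previous direction. Near $x^*$, SPLR with exact line search is approximated by the *model step* $(g,p)\mapsto(g_+,d)$, where

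$$d=-g+\frac{g^TAp}{p^TAp}\,p,\qquad h=\frac{\|g\|^2}{d^TAd},\qquad g_+=g+hAd.\tag{2}$$

Define

$$\mathcal E(g)=g^TA^{-1}g,\qquad V=I+\frac{2dg^T}{\|g\|^2},\qquad \mu(g,p)=\lambda_{\min}(V^TAV).$$

Since $g^Td=-\|g\|^2$, we have $V^2=I$. The value of $\mu$ does not change when $g$ or $p$ is multiplied by a nonzero scalar.

**Proposition 3.3.** *For every state, the following hold.*

*(a) If $g_+\ne0$, then $\mu(g_+,d)=\mu(g,p)$.*

*(b) $\mathcal E(g_+)\ge\big(1-4\lambda_1/\mu(g,p)\big)\mathcal E(g)$.*

*(c) Within $K$ model steps, $\mathcal E$ is divided by at least $1+K^2\lambda_1\lambda_2/(2\lambda_N^2)$.*

By (a) and (b), a state with $\mu$ of order $\sqrt{\lambda_1}$ converges slowly forever. We will show that the cubic term of $f$ can bring SPLR to such a state in two steps.

## 4. The Unpinned Method

Newton's method needs a normalization because the full Hessian $\bar H$ of order $n+m$ is singular. Sparsification removes this singularity: if $\Omega$ is a proper subset of $[n]\times[m]$, then $\bar H_\Omega$ is positive definite (Appendix A.5). We define *unpinned SPLR* as the iteration of Section 3.1 on all $n+m$ variables, with $\bar H_{\Omega_k}$ in place of $H_{\Omega_k}$.

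**Theorem 4.1.** *For every instance, starting point and sequence of proper patterns, unpinned SPLR with Wolfe steps or exact line search either terminates or satisfies*

$$\limsup_{k\to\infty}\Delta_{k+1}/\Delta_k\le1-c_We^{-2R}/4 .$$

The bound does not involve $n$, $m$ or the marginals.

## 5. Convergence Analysis

We return to the pinned method. We say that a property holds *on open sets arbitrarily near $x^*$* if every neighborhood of $x^*$ contains a nonempty open set of starting points with that property.

**Theorem 5.1.** *Consider SPLR with exact line search.*

*(a) Every run whose pattern is eventually equal to $\Omega$ has $r\le1-\theta\sqrt\nu/18$.*

*(b) For each $R_0\ge0$ there is $\nu_0>0$ with the following property. Suppose that $R\le R_0$, the pattern $\Omega\supseteq\Omega^*$ is fixed, $\nu\le\nu_0$, and $\lambda_N$ is simple. Then, on open sets arbitrarily near $x^*$, the run does not terminate and*

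$$\liminf_{k\to\infty}\Delta_{k+1}/\Delta_k\ge1-16\sqrt\nu .$$

**Corollary 5.2.** *Fix $R_0>0$ and $\rho\in[0,1)$. Let the marginals be uniform, and let $n,m$ be sufficiently large in terms of $R_0$ and $\rho$. For almost every cost matrix with $R\le R_0$, SPLR with fixed density $\rho$ and exact line search satisfies*

$$1-\frac{16e^{R}}{\sqrt{(1-\rho)m}}\ \le\ \sup_{x_0}r\ \le\ 1-\frac{e^{-2R}}{26\sqrt m}.$$

In particular, keeping 99% of the entries does not remove the dependence on $m$. The next theorem covers the original algorithm, including its adaptive density rule.

**Theorem 5.3.** *(a) For every instance and every sequence of patterns and Wolfe steps, SPLR either terminates or satisfies*

$$\limsup_{k\to\infty}\Delta_{k+1}/\Delta_k\le1-c_W\theta b_m/16.$$

*(b) There is an absolute constant $\varepsilon_0>0$ with the following property. Let $c_1\le0.15$ and $c_2\ge0.7$. Let the marginals be uniform, and suppose $R,\rho_{\max},1/n,1/m\le\varepsilon_0$. Then, on open sets arbitrarily near $x^*$, there are strong Wolfe steps for which*

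$$\liminf_{k\to\infty}\Delta_{k+1}/\Delta_k\ge1-4/m .$$

Part (b) includes the usual constants $c_1=10^{-4}$ and $c_2=0.9$. It also includes $M=0$, which Sinkhorn solves in one sweep. Its steps overshoot the line minimizer, so we treat unit steps separately.

**Proposition 5.4.** *Let $c_2\ge0.85$. For each $K$ there are $\varepsilon_K,C_K>0$ with the following property. Let the marginals be uniform, and suppose $R,\rho_{\max},1/n,1/m\le\varepsilon_K$. Then, on open sets arbitrarily near $x^*$, the first $K$ unit steps satisfy the strong Wolfe conditions and $\Delta_K\ge(1-C_K/m)\Delta_0$.*

Hence a line search that accepts the unit step whenever it satisfies the strong Wolfe conditions admits no bound $\Delta_k\le Cr_0^k\Delta_0$ with $C$ and $r_0<1$ depending only on $R$.

The last result concerns typical directions and needs no assumption on $R$ or the marginals.

**Theorem 5.5.** *Consider any instance, exact line search, and a fixed pattern with $\Omega^*\subseteq\Omega\ne\bar\Omega$. For almost every $u\in\mathbb R^N$ there is $c>0$ such that, for all sufficiently small $\varepsilon>0$, the run from $x^*+\varepsilon u$ does not terminate and satisfies $\liminf_k\Delta_{k+1}/\Delta_k\ge c$.*

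## 6. Conclusion

The worst-case rate of SPLR deteriorates polynomially with the dimension, and leaving the last dual variable free removes this effect asymptotically.

The dimension-dependent lower bounds concern particular open sets of starting points, so they are compatible with good typical performance. We have not run experiments. We also leave two questions open: the asymptotic rate under a specific practical line search, and the time the unpinned method needs to reach its asymptotic regime.

## A. Proofs of Theorems

### A.1. Technical lemmas

Let $G_k=\int_0^1H(x_k+ts_k)\,dt$, so that $y_k=G_ks_k$. Define the *relaxation* $\omega_k$ by $g_{k+1}^Ts_k=(1-\omega_k)g_k^Ts_k$. Then $s_k^TG_ks_k=-\omega_kg_k^Ts_k$. As $x_k$ and $x_{k+1}$ approach $x^*$, Taylor's formula gives

$$\Delta_k-\Delta_{k+1}=-g_k^Ts_k\Big(1-\frac{\omega_k}2(1+o(1))\Big).\tag{3}$$

**Lemma A.1.** *Let $\ell\le1$, and suppose that at $x^*$ the matrix $W$ of each pattern in use satisfies $\ell H^{-1}\preceq W\preceq2H^{-1}$. Then every run converges to $x^*$, and*

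$$\Delta_{k+1}\le(1-c_W\ell/2+o(1))\Delta_k.$$

*The error term tends to zero with $\Delta_{k-1}$, uniformly over runs, where $\Delta_{-1}=\Delta_0$. In particular, runs started near $x^*$ satisfy*

$$\sum_{j\ge k}\|x_j-x^*\|\le C\|x_k-x^*\|.\tag{4}$$

*Proof.* The right side of (1) is monotone in $W_k$, and it equals $G_{k-1}^{-1}$ when $W_k=G_{k-1}^{-1}$. Hence any bounds $\ell'G_{k-1}^{-1}\preceq W_k\preceq u'G_{k-1}^{-1}$ with $\ell'\le1\le u'$ pass to $B_k^{-1}$.

Such bounds hold on the compact initial sublevel set, so the $B_k$ are uniformly well conditioned. Convergence follows from Zoutendijk's argument (Nocedal & Wright, 2006, Theorem 3.2). It also covers exact steps, which decrease $f$ at least as much as Wolfe steps.

Near $x^*$ we have $(\ell-o(1))H^{-1}\preceq B_k^{-1}\preceq(2+o(1))H^{-1}$. Therefore

$$\frac{(g_k^Td_k)^2}{2d_k^THd_k}\ge\Big(\frac\ell2-o(1)\Big)\frac{g_k^TH^{-1}g_k}2=\Big(\frac\ell2-o(1)\Big)\Delta_k.$$

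By (3), the decrease $\Delta_k-\Delta_{k+1}$ is the left side multiplied by $\omega_k(2-\omega_k)+o(1)$. Wolfe steps have $1-c_2\le\omega_k\le2(1-c_1)+o(1)$, and exact steps have $\omega_k=1$. In both cases the multiplier is at least $c_W-o(1)$. Summing a geometric series gives (4). ∎

By Theorem 3.1, the hypothesis holds for all pinned patterns with $\ell=\theta b_m/8$.

**Lemma A.2.** *Use exact line search, a fixed pattern and normalized coordinates. For $k\ge1$ and $g_k\neq0$, the pair $(g_k,d_{k-1})$ is a state. Near $x^*=0$, the pair $(g_{k+1},d_k)$ differs from its image under (2) by $O(\|x_{k-1}\|\|g_k\|)$.*

*Proof.* Exact line search gives $g_k^Td_{k-1}=0$. Thus (1) yields

$$d_k=-W_kg_k+\zeta_kd_{k-1},\qquad \zeta_k=\frac{d_{k-1}^TG_{k-1}W_kg_k}{d_{k-1}^TG_{k-1}d_{k-1}},\qquad d_k^Ty_{k-1}=0.\tag{5}$$

Also $h_k=-g_k^Td_k/d_k^TG_kd_k$ and $g_{k+1}=g_k+h_kG_kd_k$. The matrices $W_k-I$, $G_{k-1}-A$ and $G_k-A$ are all $O(\|x_{k-1}\|)$. The model direction satisfies $\|g\|\le\|d\|\le C\|g\|$, so substitution proves the claim. ∎

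The constants in these two lemmas may depend on the instance.

### A.2. Proof of Theorem 3.1

Scaling both matrices lets us omit the factor $\eta^{-1}$. The ratio $T_{ij}T_{kl}/(T_{il}T_{kj})$ lies in $[\theta,\theta^{-1}]$. Clearing the denominator and summing over $k,l$ gives

$$\theta a_ib_j\le T_{ij}\le\theta^{-1}a_ib_j.\tag{6}$$

Let $D=\operatorname{diag}(a,\tilde b)$. The matrices $2H_\Omega-H$ and $2D-H_\Omega$ are diagonally dominant, so

$$H\preceq2H_\Omega\preceq4D.\tag{7}$$

This gives $\lambda_N\le2$. For $w=(\mathbf 1_n,-\mathbf 1_{m-1})$ we have $w^THw=b_m$ and $w^TH_\Omega w=b_m+2\delta$. Hence $\lambda_1\le\nu$.

Write $x=tw+x'$ with $t=a^T\alpha$. The first block of $x'$ has $a$-weighted mean zero, so (6) gives

$$x^THx=\sum_{i,j}T_{ij}(\alpha_i+\beta_j)^2\ge\theta\,(x'^TDx'+b_mt^2).$$

On the hyperplane $t=0$, this is at least $(\theta/2)x^TH_\Omega x$. The min–max principle gives $\lambda_2\ge\theta/2$. For general $x$,

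$$x^TH_\Omega x\le2t^2(b_m+2\delta)+4x'^TDx'\le\frac4\nu(x'^TDx'+b_mt^2),$$

which gives $\lambda_1\ge\theta\nu/4$. ∎

### A.3. Proof of Proposition 3.2

We again omit powers of $\eta$.

**(a)** The matrix $H-H_\Omega$ is nonzero and has zero diagonal blocks. Hence $\lambda=\lambda_N>1$. Both blocks of any eigenvector $x$ for $\lambda$ are nonzero, since $x^T(H-H_\Omega)x\neq0$.

Suppose $\lambda$ is multiple. Perturb $T$ in a direction $Z$ with zero row and column sums. The derivative of the quadratic form $H-\lambda H_\Omega$ is

$$2\sum_{i,\,j<m}c_{ij}Z_{ij}\alpha_i\beta_j,$$

where $c_{ij}=1-\lambda$ on $\Omega$ and $c_{ij}=1$ elsewhere. By first-order perturbation theory, the eigenvalue splits unless this form is a multiple of $H_\Omega$ on the eigenspace.

Assume that no $Z$ splits it. Take $H_\Omega$-orthonormal eigenvectors $e,e'$, and let $x=(\alpha,\tilde\beta)=e+\sqrt{-1}\,e'$. Then $x^TH_\Omega x=0$, so the displayed sum vanishes for every $Z$. Choosing $Z$ supported on $\{i,i'\}\times\{j,m\}$ gives

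$$c_{ij}\alpha_i\beta_j=c_{i'j}\alpha_{i'}\beta_j.$$

Some $\beta_j$ is nonzero, so $\alpha$ is a complex multiple of a real vector. A nonzero real combination of $e$ and $e'$ then has zero first block, a contradiction.

Thus arbitrarily small perturbations lower the multiplicity until it is one. The positive plans with multiple $\lambda_N$ form a semialgebraic set with empty interior in the transport polytope, hence a null set. Finally, $M_{ij}=\alpha_i^*+\beta_j^*-\eta\log T_{ij}$ defines a diffeomorphism between pairs $(T,x^*)$ and cost matrices. This proves (a).

**(b)** Write $e_1=(u,-v)$ with $\|e_1\|_\infty=1$. The rows of $He_1=\lambda_1H_\Omega e_1$ give

$$\Big|u_i-\sum_{j<m}\frac{T_{ij}}{a_i}v_j\Big|\le2\nu,\qquad \Big|v_j-\sum_i\frac{T_{ij}}{b_j}u_i\Big|\le2\nu.$$

The weight missing from the first average is $T_{im}/a_i\le2\nu/\theta$. Hence each $u_i$ is within $4\nu/\theta$ of $[\min v,\max v]$. Since $T_{ij}/b_j\ge\theta a_i$, the second inequality gives

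$$\max v-\min v\le(1-\theta)(\max u-\min u)+4\nu.$$

Let $l$ be the length of the smallest interval containing all entries of $u$ and $v$. Then $l\le(1-\theta)l+12\nu/\theta$, so $l\le1/4$. After a change of sign, the interval is $[1-l,1]$. Moreover,

$$e_1^THe_1=\frac{\lambda_1}{1-\lambda_1}\,e_1^T(H_\Omega-H)e_1\le\frac{\nu}{1-\nu}\,2\delta=b_m.$$

Therefore

$$\mathcal T[e_1,e_1,e_1]=\sum_iT_{im}u_i^3+\sum_{i,\,j<m}T_{ij}(u_i-v_j)^3\ge b_m\big((1-l)^3-l\big)>0.\qquad∎$$

### A.4. Proof of Proposition 3.3

**(a)** The vector $g_+$ is orthogonal to $d$ and $p$, hence to $g$. The next direction is therefore

$$d_+=-g_++\frac{\|g_+\|^2}{\|g\|^2}\,d.\tag{8}$$

Let $V_+$ be the matrix $V$ of the next state, and set

$$\Sigma=I-\frac{2dd^TA}{d^TAd},\qquad S=I-\frac{2g_+g_+^T}{\|g_+\|^2}.$$

Multiplying out and using (8) gives

$$\Sigma V=I-\frac{2dg_+^T}{\|g\|^2}=V_+S.\tag{9}$$

Since $\Sigma^TA\Sigma=A$, we obtain $V^TAV=S\,V_+^TAV_+\,S$. The matrix $S$ is an orthogonal reflection, so the two spectra agree.

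**(b)** We have $A^{1/2}VA^{-1/2}=I-2P$, where $P$ is a rank-one idempotent. Its norm $\pi\ge1$ satisfies $\pi^2=(d^TAd)\,\mathcal E(g)/\|g\|^4$.

On a plane containing the ranges of $P$ and $P^T$, the squared Frobenius norm of $I-2P$ is $4\pi^2-2$. On the orthogonal complement it is the identity. Thus $\|I-2P\|\le2\pi$. Testing $V^TAV$ on a unit eigenvector for $\lambda_1$ gives $\mu\le4\pi^2\lambda_1$. The claim follows from $\mathcal E(g_+)=(1-\pi^{-2})\mathcal E(g)$.

**(c)** The first equality in (9) gives

$$L:=V^TAV=A+\frac{2}{h\|g\|^2}(gg_+^T+g_+g^T).$$

The last term has rank at most two and trace zero. Since $L\succ0$, its norm is at most $\lambda_N$. Hence the ordered eigenvalues $\mu_i$ of $L$ satisfy $\mu_N\le2\lambda_N$. Interlacing gives $\mu_i\le\lambda_{i+1}$ for $i<N$. Since $\det L=\det A$, we conclude that

$$\mu_1\ge\underline\mu:=\frac{\lambda_1\lambda_2}{2\lambda_N}.$$

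Let $x=A^{-1}g$. Because $V^2=I$, we have $\underline\mu\|Vx\|^2\le x^TAx=\mathcal E(g)$. Also $\underline\mu\|x\|^2\le\mathcal E(g)$, since $\underline\mu\le\lambda_1$. Now $Vx-x=2\mathcal E(g)d/\|g\|^2$, so the triangle inequality gives

$$\frac{\|d\|^2}{\|g\|^4}\le\frac1{\underline\mu\,\mathcal E(g)}.$$

Index a model orbit by $k$, and assume it has not terminated by step $K$. By (8),

$$\frac{\|d_{K-1}\|^2}{\|g_{K-1}\|^4}\ge\sum_{k<K}\frac1{\|g_k\|^2}.$$

Since $d^TAd\le g^TAg$, we have $\mathcal E_k-\mathcal E_{k+1}=h_k\|g_k\|^2\ge\|g_k\|^2/\lambda_N$. Combining these bounds and applying Cauchy–Schwarz,

$$\frac1{\underline\mu\,\mathcal E_K}\ge\sum_{k<K}\frac1{\lambda_N(\mathcal E_k-\mathcal E_{k+1})}\ge\frac{K^2}{\lambda_N(\mathcal E_0-\mathcal E_K)}.$$

Rearranging proves (c). ∎

### A.5. Proof of Theorem 4.1

As in (7), $\bar H\preceq2\bar H_\Omega$ at every point. The kernel of $\bar H$ is spanned by $(\mathbf 1_n,-\mathbf 1_m)$. On this vector, the form $\eta\bar H_\Omega$ equals twice the dropped mass. Hence $\bar H_\Omega\succ0$ for proper patterns.

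Let $J(\alpha,\beta)=(\alpha+\beta_m\mathbf 1,\tilde\beta-\beta_m\mathbf 1)$. The unpinned objective is $f\circ J$. Substitution in (1) shows that the images of the unpinned iterates under $J$ follow the pinned iteration with

$$W_k=J(\bar H_{\Omega_k}+\tau_kI)^{-1}J^T.$$

At the solution,

$$x^TW^{-1}x=\min_{J\bar x=x}\bar x^T\bar H_\Omega\bar x .$$

This minimum is at least $x^THx/2$. For the representative with $a^T\alpha=0$, diagonal dominance and (6) give

$$\eta\,\bar x^T\bar H_\Omega\bar x\le2\sum_{i,j}a_ib_j(\alpha_i+\beta_j)^2\le\frac{2\eta}\theta x^THx.$$

Thus $(\theta/2)H^{-1}\preceq W\preceq2H^{-1}$. The proof of Lemma A.1 now applies with $\ell=\theta/2$. ∎

### A.6. Proof of Theorem 5.1 and Corollary 5.2

We use normalized coordinates.

**Part (a).** Let $K=\lceil8/(\theta\sqrt\nu)\rceil\le9/(\theta\sqrt\nu)$. By Theorem 3.1 and Proposition 3.3(c), any $K$ model steps at least halve $\mathcal E$.

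Every sequence of indices $k\to\infty$ has a subsequence along which the states, scaled to unit vectors, converge. By Lemma A.2, the following iterates, divided by $\|g_k\|$, converge to the model orbit of the limit state until that orbit terminates. If it terminates within $K$ steps, then $\Delta_{k+K}/\Delta_k\to0$ along the subsequence, by monotonicity. Otherwise this ratio has a limit of at most $1/2$.

Hence $\limsup_k\Delta_{k+K}/\Delta_k\le1/2$, and

$$r\le2^{-1/K}\le1-\frac1{2K}\le1-\frac{\theta\sqrt\nu}{18}.$$

**Part (b), step 1: a slow state.** Put $\lambda=\lambda_1\le\nu$ and $\Lambda=\lambda_N\in(1,2]$, with unit eigenvectors $e_1$ and $e_N$. For small $\nu_0$, the eigenvalue $\lambda$ is simple and Proposition 3.2(b) applies. Since $\Omega\supseteq\Omega^*$, the matrix $H-H_\Omega$ has a zero row. Thus $A$ also has a unit eigenvector $e_\circ$ with eigenvalue one.

With $t=\lambda^{-1/4}$, consider the state

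$$g=-t^{-1}e_1+e_\circ+e_N,\qquad p=te_1+e_N.\tag{10}$$

The coefficient of $p$ in (2) is $(\Lambda-t^{-4})/(\Lambda+t^{-2})=1+O(t^{-2})$. Therefore $2d/\|g\|^2=te_1-e_\circ+O(t^{-1})$, and

$$Ve_1=t^{-1}e_\circ+O(t^{-2}),\qquad Ve_\circ=te_1+O(1),\qquad Ve_N=te_1+O(1),$$

with absolute constants.

On the span of these three eigenvectors, the trace of $L^{-1}=VA^{-1}V^T$ is

$$t^4\|Ve_1\|^2+\|Ve_\circ\|^2+\Lambda^{-1}\|Ve_N\|^2\le3t^2+O(t).$$

On the orthogonal complement, $L=A\succeq(\theta/2)I$. For $\nu_0$ small in terms of $R_0$, it follows that

$$\mu(g,p)>\sqrt\lambda/4.\tag{11}$$

This strict inequality persists when $t$ is changed slightly in (10).

**Step 2: reaching the state.** Let $\Pi=\operatorname{span}(e_1,e_N)$, and define $u\in\Pi$ by $Au=\Lambda e_1-\lambda te_N$. Then $Au\perp Ap$. Linear CG started at $u$ terminates in two steps. Its second gradient is parallel to $Ap$, so its second step is a nonzero multiple of $p$.

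Start SPLR at

$$x_0=\varepsilon u+\varepsilon^2\xi,\qquad \xi\in\Pi^\perp.$$

After division by $\varepsilon$, the first two steps and $g_2$ extend smoothly as functions of $(\varepsilon,x_0/\varepsilon)$ near $(0,u)$. This follows from the implicit function theorem for the line searches. The shifts are smooth there because $g_0/\varepsilon$ and $g_1/\varepsilon$ have nonzero limits.

At $\varepsilon=0$ the iteration is linear CG. Its scalar coefficients are even functions of the $\Pi^\perp$-component of the starting point, so their derivatives along $\xi$ vanish. Consequently,

$$g_2/\varepsilon^2\longrightarrow\hat g:=v+A(I-A/\lambda)(I-A/\Lambda)\xi\tag{12}$$

for a vector $v$ independent of $\xi$. Exact line search gives $\hat g\perp p$.

We next show that the $\Pi$-component of $v$ is nonzero. Since $g_1^Td_0=0$ and $s_1^TG_0d_0=0$,

$$g_2^Td_0=s_1^T(G_1-G_0)d_0=\tfrac12\mathcal T[x_2-x_0,s_1,d_0]+O(\varepsilon^4).$$

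Hence $v^TAu$ is a nonzero multiple of $\mathcal T[u,Au,p]$. The latter is a polynomial in $t$. Its coefficients of $t^3$ and $t$ are, respectively,

$$\frac{\lambda^2}{\Lambda}\mathcal T[e_1,e_N,e_N]\qquad\text{and}\qquad \frac{\Lambda^2}{\lambda}\mathcal T[e_1,e_1,e_1]-(\Lambda+\lambda)\mathcal T[e_1,e_N,e_N].$$

By Proposition 3.2(b), they do not both vanish. We may therefore adjust $t$ so that $\mathcal T[u,Au,p]\ne0$ while (11) still holds.

The $\Pi$-component of $v$ is now nonzero and orthogonal to $p$. It equals $c(-t^{-1}e_1+e_N)$ for some $c\ne0$. Since $\lambda$ and $\Lambda$ are simple, the matrix multiplying $\xi$ in (12) is invertible on $\Pi^\perp$. Choose $\xi$ so that $\hat g=cg$. Then $\mu(g_2,d_1)\to\mu(g,p)$ as $\varepsilon\to0$.

**Step 3: staying slow.** We may assume $16\sqrt\lambda\le1/2$. As long as $\mu(g_k,d_{k-1})\ge\sqrt\lambda/4$, Proposition 3.3(b) bounds $\|g_+\|/\|g_k\|$ away from zero. The function $\mu$ is Lipschitz on the compact set of unit states. Lemma A.2 and Proposition 3.3(a) therefore give $g_{k+1}\ne0$ and

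$$|\mu(g_{k+1},d_k)-\mu(g_k,d_{k-1})|\le C\|x_{k-1}\|.$$

By (4), these changes sum to $O(\|x_0\|)$. For small $\varepsilon$, this is less than the margin in (11). Induction gives $\mu(g_k,d_{k-1})\ge\sqrt\lambda/4$ for all $k\ge2$. By continuity of the first two steps, the same holds for all starting points near $x_0$.

Proposition 3.3(b) and Lemma A.2 now give $\Delta_{k+1}/\Delta_k\ge1-16\sqrt\lambda-o(1)$. Since $\lambda\le\nu$, part (b) follows.

**The corollary.** For $n,m\ge3$, the difference of two distinct entries is nonconstant on the transport polytope. Hence the entries of $T$ are distinct for almost every $M$. The pattern selected at density $\rho$ is then constant near $x^*$. There are finitely many patterns, so by Proposition 3.2(a) we may also assume that $\lambda_N$ is simple.

If $n,m\ge6/(1-\rho)$, at least $(1-\rho)nm/2$ entries are dropped. By (6),

$$\frac1{2m}\le\nu\le\frac1{\theta(1-\rho)m}.$$

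Both parts of Theorem 5.1 now apply for large $m$. ∎

### A.7. Proof of Theorem 5.3 and Proposition 5.4

Theorem 5.3(a) is Lemma A.1 with $\ell=\theta b_m/8$.

**A limiting model.** Take uniform marginals, and use coordinates in which the diagonal of $H$ is the identity. The Hessian becomes

$$A=I+\begin{bmatrix}0&Q\\Q^T&0\end{bmatrix},\qquad Q=\sqrt{nm}\,\tilde T.$$

By (6), $Q$ is within $\theta^{-1}-1$ of a rank-one matrix in Frobenius norm. By Theorem 3.1 for the empty pattern, the extreme eigenvalues of $A$ are $\lambda\le1/m$ and $2-\lambda$. Let $e_-$ and $e_+$ be corresponding unit eigenvectors, and put $A_0=I-e_-e_-^T+e_+e_+^T$. Then

$$\|A-A_0\|\le\max\{1/m,\ \theta^{-1}-1\}.$$

In these coordinates, a Frobenius bound shows that every pattern used by the algorithm satisfies

$$\|H_\Omega-I\|\le\theta^{-1}(\rho_{\max}+1/n+1/m)^{1/2}.$$

Choose $\varepsilon_0$ small, and then restrict to a small sublevel set of $f$. This makes all $W_k$ as close to $I$, and all $G_k$ as close to $A_0$, as we wish.

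First take $W_k=I$ and $G_k=A_0$ exactly. In the plane of $(e_-,e_+)$, scale so that $g=(-1,u)$. For the previous step $s=(s_-,s_+)$, put $t=s_-/s_+$ and $z=t-u$. Formula (1) gives

$$d=(1+t^2,\,0)+\frac z2(t,1).$$

A step with relaxation $\omega$ produces the new values

$$t'=t+\frac{2(1+t^2)}z,\qquad z'=(1-\omega)\Big(z+\frac{2(1+t^2)}z\Big).\tag{13}$$

**An attracting cycle.** For $\omega=5/3$, the points $(t,z)=\pm(1,-4)/\sqrt3$ form a two-cycle of (13). On this cycle,

$$g=(-1,5t),\qquad s=(5/3,5t),\qquad h=5/2,\qquad -h\,g^Td=10.$$

The model reaches it from $g_0=(-1,-2\sqrt3)$. The initial gradient step with $\omega_0=5/3$ gives $t=1/(2\sqrt3)$ and $z=-26t/3$. A step with $\omega_1=59/35$ then gives $(t,z)=(-1,4)/\sqrt3$. We use $\omega_k=5/3$ thereafter.

Linearize the map on $(g,s)$ at the cycle, keeping the normalization $e_-^Tg=-1$. The scalar coefficients are even in the components orthogonal to the plane, so the linearization splits into two blocks.

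The planar block factors through $(t,z)$. In the other block, (1) gives $d_\perp=-g_\perp+s_\perp/5$. At both points of the cycle, the matrices acting on $(t,z)$ and on $(g_\perp,s_\perp)$ are

$$\begin{bmatrix}0&-1/2\\2/3&-1/3\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}-3/2&1/2\\-5/2&1/2\end{bmatrix}\otimes I.$$

Their spectral radii are $3^{-1/2}$ and $2^{-1/2}$.

**Perturbation.** One normalized step is a function of $(g,s,W_k,G_{k-1},G_k)$. It is built from sums, matrix–vector products, inner products, and divisions by scalars that are nonzero on the model orbit. Its first and second derivatives are therefore bounded near that orbit, independently of the dimension.

It follows that a fixed even number of model steps maps each sufficiently small ball around a cycle point into the concentric ball of half the radius. Fix such a ball. For sufficiently small perturbations of the matrices, the same number of true steps maps the ball into itself, with all intermediate states near the cycle. The first three steps enter the ball whenever the normalized $g_0$ is close to the value above. All these tolerances are absolute constants, and they determine $\varepsilon_0$. Since $\nabla f$ is a local diffeomorphism, suitable starting points form open sets arbitrarily near $x^*$.

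Steps with the prescribed relaxations exist near $x^*$ and have length $O(\|g_k\|)$. They satisfy

$$|1-\omega_k|\le24/35<0.7,\qquad 1-\omega_k/2\ge11/70>0.15.$$

By (3), they are strong Wolfe steps, so the run stays in the chosen sublevel set.

On the cycle, the normalized decrease is $10(1-5/6)=5/3$. If the ball is small enough, then eventually $\Delta_k-\Delta_{k+1}\le2(e_-^Tg_k)^2$. On the other hand,

$$\Delta_k=(\tfrac12+o(1))\,g_k^TA^{-1}g_k\ge(\tfrac m2-o(1))(e_-^Tg_k)^2.\tag{14}$$

This proves Theorem 5.3(b).

**Unit steps.** Start the model at $g_0=(-1,-1/2)$. The first unit step has $1-\omega_0=3/5$ and gives $(t,z)=(2,3/2)$. Later unit steps give

$$z'=\frac{2(1+t^2)}z,\qquad t'=t+z',\qquad 1-\omega=\frac{z'}{z+z'}.$$

The region $t\ge2$, $2t/3\le z\le t$ is invariant, because $z'\ge2t$ there. In this region $2\le z'/z\le45/8$, so $2/3\le1-\omega\le45/53<0.85$. Hence all model steps satisfy the strong Wolfe conditions strictly.

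For fixed $K$, the dimension-free continuity established above transfers this property to the first $K$ true steps. It also bounds their total decrease by $C_K'(e_-^Tg_0)^2$. Comparison with (14) at $k=0$ proves Proposition 5.4. ∎

### A.8. Proof of Theorem 5.5

**A nonzero cubic coefficient.** The spectrum contains $\lambda_1<1$, the value $1$, and $\lambda_N>1$. So it has $q\ge3$ distinct points.

In the original coordinates, $H-\lambda_1H_\Omega$ is positive semidefinite and has a strictly positive off-diagonal block. Flip the sign of the second block of variables and apply the Perron–Frobenius theorem, as in Wang & Qiu (2025). It follows that $\lambda_1$ is simple, with an eigenvector $e$ whose first block is positive and whose second block is negative.

The vector $He=\frac{\lambda_1}{\lambda_1-1}(H-H_\Omega)e$ therefore has entries of both signs. In contrast, $\mathcal T[e,e,\cdot]$ is nonnegative and nonzero, since its entries are weighted sums of squares. These two vectors are not parallel. Hence some eigenvector $e'$ for another eigenvalue satisfies $\mathcal T[e,e,e']\ne0$.

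**A recurrence.** Use normalized coordinates and the notation of (5), with $\zeta_0=0$. Near $x^*$, the norms of $x_k$, $g_k$ and $d_k$ are comparable. The step sizes $h_k$ are bounded above and away from zero, and $\|\zeta_kd_{k-1}\|=O(\|g_k\|)$. Define

$$\gamma_k=g_k^TW_kg_k,\qquad \psi_k=g_{k+2}^Td_k,\qquad \chi_k=\frac{g_{k+3}^Td_k}{h_{k+1}h_{k+2}\gamma_k},\qquad \phi_k=\frac{\zeta_k\gamma_{k-1}}{\gamma_k}.$$

Exact line search and conjugacy give

$$\psi_k=h_{k+1}d_{k+1}^T(G_{k+1}-G_k)d_k.\tag{15}$$

Up to errors $O(\|g_k\|^2\|g_{k+2}\|)$, we have

$$g_{k+3}^Td_k=\psi_k+\frac{h_{k+2}}{h_k}d_{k+2}^Ty_k,\qquad d_{k+2}^Ty_k=g_{k+2}^T(W_kg_k-W_{k+1}g_{k+1}).$$

Substituting $W_jg_j=-d_j+\zeta_jd_{j-1}$ yields

$$\chi_k=\phi_k\chi_{k-1}+\frac{\psi_k}{h_{k+1}\gamma_k}\Big(\frac1{h_{k+2}}-\frac{1+\zeta_{k+1}}{h_k}\Big)+O(\|g_{k+2}\|).\tag{16}$$

The first term is absent for $k=0$. By (15), the middle term is $O(\|g_{k+1}\|)$. Similarly,

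$$(1-\phi_{k+1})\gamma_{k+1}=g_{k+1}^TW_{k+1}g_k=\zeta_k\psi_{k-1}+O(\|g_k\|^2\|g_{k+1}\|).\tag{17}$$

**Two generically nonzero limits.** Let $\mathcal U$ be the set of vectors with a nonzero component in every eigenspace. Linear CG from $u\in\mathcal U$ terminates in exactly $q$ steps.

For the run from $\varepsilon u$, the rescaled iterates through step $q$ are analytic in $(\varepsilon,u)$, by the argument of Appendix A.6. Thus

$$g_q/\varepsilon^2\to v(u),\qquad \psi_{q-2}/\varepsilon^3\to\Theta(u),$$

with $v$ and $\Theta$ analytic on $\mathcal U$. Also $\phi_k\to1$ for $1\le k<q$. By (15), $\Theta$ is a nonzero multiple of $\mathcal T[x_{q-2},d_{q-2},d_{q-1}]$, evaluated on the linear CG run.

Where $\Theta\ne0$, we have $v\ne0$. There $1/h_q$ tends to an analytic function divided by $\|v\|^2$. By (16), $\chi_{q-2}/\varepsilon$ then has a limit $\Gamma(u)$, and $\|v\|^2\Gamma$ extends analytically to $\mathcal U$.

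We show that neither $\Theta$ nor $\|v\|^2\Gamma$ vanishes identically on any component of $\mathcal U$. Take

$$Au=\sum_{j<q}t^jv_j,$$

where the $v_j$ are unit eigenvectors for the distinct eigenvalues $\sigma_j$, in any order. Their signs can be chosen to place $u$ in any given component.

As $t\downarrow0$, optimality of linear CG gives $g_j=O(t^j)$. Its $j$-th residual polynomial therefore tends to $\prod_{i<j}(1-\sigma/\sigma_i)$, as a polynomial in $\sigma$. Orthogonality of the gradients then shows inductively that $g_j/t^j$ tends to a nonzero multiple of $v_j$. It follows that $d_j=-g_j+O(t^{j+1})$ and $1/h_j\to\sigma_j$.

Choosing $(v_{q-2},v_{q-1})=(\pm e,\pm e')$ gives $\Theta\ne0$ for small $t$. Hence $\Theta\ne0$ almost everywhere. At such points, (16) gives

$$|\Gamma|\ge\big|\lim_{\varepsilon\to0}\chi_0/\varepsilon\big|-C\|g_2\|,$$

where $g_2$ belongs to the linear CG run. The right side is continuous on $\mathcal U$.

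Now choose $(v_0,v_1)=(\pm e,\pm e')$. By (15) and (16), the first term is asymptotic to a positive multiple of $t\,|(\sigma_2-\sigma_0)\mathcal T[e,e,e']|$. The second term is $O(t^2)$. The right side is thus positive on an open subset of each component. Analyticity gives $\Theta\Gamma\ne0$ almost everywhere.

**Conclusion.** Fix such a $u$. By (16), $|\chi_{q-1}|\ge c\varepsilon$ for small $\varepsilon$. We have $\gamma_q=O(\varepsilon^4)$, and $\zeta_{q-1}$ has a positive limit. Hence (17) gives $|\phi_q|\ge c/\varepsilon$. Applying (16) once more gives $|\chi_q|\ge2c'$, with $c'>0$ independent of $\varepsilon$.

If $\chi_k\ne0$, then $g_{k+3}\ne0$, so $\chi_{k+1}$ is defined. By its definition and (4),

$$|\chi_k|\le C\|g_{k+1}\|/\|g_k\|.\tag{18}$$

By (15), the right side of (17) is $O(\|g_{k-1}\|\|g_k\|^2)$. Hence $|\phi_{k+1}-1|\le C\|g_{k-1}\|/\chi_k^2$. As long as $|\chi_k|\ge c'$, equation (16) therefore gives $|\chi_{k+1}-\chi_k|\le C'\|g_{k-1}\|$.

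These changes sum to $O(\varepsilon)$ by (4). For small $\varepsilon$, induction gives $|\chi_k|\ge c'$ for all $k\ge q$. The theorem follows from (18), since $\Delta_k$ is comparable to $\|g_k\|^2$. ∎
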